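# Taming the Monster with a Barrier or with Noise: The Power of Regularized and Perturbed Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The OE2D algorithm of Qin and Zhang (2026) explores by solving a minimax problem, the exploitative F-design, on every context. Many bandit algorithms instead maximize the predicted reward plus a regularizer, or plus noise. We determine when these simpler rules can replace the minimax problem.

For regularization we prove an exact nonlinear Kiefer–Wolfowitz theorem. Every reward class has a concave barrier that plays the role of the log-determinant, and its optimal parameter is the growth rate of sequential extrapolation. For perturbation, the optimal parameter is polynomially equivalent to a fractional rectangle-cover number, which can be exponential in the dimension for linear rewards.

Both restrictions cost regret, even with an exact least-squares oracle and history-dependent tuning. On a linear instance of dimension $O(\log^3T)$, every perturbed algorithm has regret $\widetilde\Omega(T^{2/3})$, while the log-determinant barrier gives $\widetilde O(\sqrt T)$. On a nonlinear instance, every regularized algorithm has regret $\Omega(T^{2/3})$, while OE2D gives $\widetilde O(\sqrt T)$.

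## 1 Introduction and Related Work

A regression-based contextual bandit algorithm has two parts: an oracle that predicts rewards, and a rule that turns predictions into an action distribution. Inverse gap weighting is such a rule for small action sets (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). Its analogue for linear rewards uses the log-determinant (Foster et al., 2020; Xu and Zeevi, 2020).

Qin and Zhang (2026) extend these rules to arbitrary reward classes through the exploitative F-design. They bound its value, the Decision-Offline Estimation Coefficient (DOEC), by a sequential extrapolation coefficient ($\varepsilon$-SEC), and show that this bound can be very loose. In their three running examples, the design maximizes predicted reward plus a concave barrier. For general classes they have no such description. This suggests two questions.

- **Does every class have a barrier?** A class of small eluder dimension need not have low-dimensional linear features (Li et al., 2022), so there may be no useful determinant.
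- **Can noise do the same job?** Boltzmann exploration, additive bonuses and $\epsilon$-greedy all maximize a perturbed prediction. Can a well-chosen noise law match the exploitative F-design, at least for linear rewards?

We answer both questions.

- **An exact characterization of regularization (Theorem 1).** The best DOEC certificate obtainable from any regularizer equals a growth rate $\nu_\varepsilon$, and a concave barrier attains it. This rate is within a logarithmic factor of the $\varepsilon$-SEC. Thus the coefficient that is loose for the DOEC is tight for regularized rules.
- **A characterization of perturbation (Theorem 2).** The best certificate obtainable from noise is polynomially equivalent to a fractional cover number. For linear rewards it can be exponentially large. The witness is the matrix behind the exponential lower bounds for linear programming formulations (Fiorini et al., 2012).
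- **Two separations in regret (Theorem 3).** With least-squares predictions, perturbation can be polynomially worse than regularization, and regularization can be polynomially worse than OE2D.

The closest work on perturbation concerns non-contextual linear bandits. Lévy et al. (2025) construct perturbations that imitate barriers on the cube and the ball. Wei (2026) identifies an obstacle to fixed noise laws on general action sets, and obtains $\sqrt T$ regret with adaptive perturbations. Our lower bound allows the law to adapt to the whole history and to be nonlinear in the action, so adaptivity of this kind does not suffice in the contextual problem. Appendix A credits the techniques we borrow.

## 2 Preliminaries

**Basic Notations.** The action set $\mathcal A$ is finite. We fix a class $\mathcal G\subseteq[0,1]^{\mathcal A}$, a nonempty compact set $\Lambda$ of benchmark distributions on $\mathcal A$, and $\varepsilon\in(0,1]$. Let $\mathcal P=\mathrm{co}(\Lambda)$ and $\mathcal H=\mathcal G-\mathcal G$. We call $\Lambda$ *standard* if it consists of all point masses $\delta_a$.

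**Main Performance Measure: Regret.** Contexts are iid, and the mean reward $f^*$ lies in a finite class $\mathcal F$ with slices $\mathcal F_x=\{f(x,\cdot):f\in\mathcal F\}$. The learner plays $p_t\in\mathcal P$. Its regret is $\mathbb E\sum_{t\le T}\max_{\lambda\in\Lambda}\langle\lambda-p_t,f^*(x_t,\cdot)\rangle$.

**Coverage and $\varepsilon$-SEC.** For a nonnegative measure $\mu$, and with $\lambda_{1:i}=\lambda_1+\dots+\lambda_i$, set
$$\mathsf{Cov}_\varepsilon(\mu,\lambda)=\sup_{h\in\mathcal H}\frac{\langle\lambda,h\rangle^2}{\varepsilon+\langle\mu,h^2\rangle},\qquad
\mathsf{SEC}_\varepsilon=\sup_{N}\sup_{\lambda_1,\dots,\lambda_N\in\Lambda}\frac1N\sum_{i=1}^N\mathsf{Cov}_\varepsilon\Big(\frac{\lambda_{1:i}}N,\lambda_i\Big).$$
Coverage is jointly continuous and at most $1/\varepsilon$. In $\mu$ it is convex, nonincreasing and $\varepsilon^{-2}$-Lipschitz for $\|\cdot\|_1$. It also satisfies $\mathsf{Cov}_{c\varepsilon}(c\mu,\lambda)=\mathsf{Cov}_\varepsilon(\mu,\lambda)/c$, so our formula for $\mathsf{SEC}_\varepsilon$ agrees with that of Qin and Zhang.

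**Exploration Rules.** A rule maps each score vector $v\in\mathbb R^{\mathcal A}$ to some $p(v)\in\mathcal P$. It *certifies* $D$ if
$$\langle v,\lambda-p(v)\rangle+\mathsf{Cov}_\varepsilon(p(v),\lambda)\le D\qquad\text{for all }v\in\mathbb R^{\mathcal A},\ \lambda\in\Lambda.\tag{1}$$
The DOEC at a prediction $\hat g$ is $\min_{p\in\mathcal P}\max_{\lambda\in\Lambda}\{\langle\hat g,\lambda-p\rangle+\mathsf{Cov}_\varepsilon(p,\lambda)/\gamma\}$. Taking $v=\gamma\hat g$ in (1) bounds it by $D/\gamma$. Quantifying over all $v$ asks one rule to serve every prediction, every $\gamma$ and every known reward offset. The log barrier does this with $D=|\mathcal A|$, and the log-determinant in dimension $d$ does it with $D=d$.

Writing $\mathrm{gap}_v(p)=\max_{\lambda\in\Lambda}\langle v,\lambda-p\rangle$, condition (1) implies low regret and good coverage:
$$\mathrm{gap}_v(p(v))\le D\quad\text{(LR)},\qquad \mathsf{Cov}_\varepsilon(p(v),\lambda)\le D+\mathrm{gap}_v(\lambda)\quad\text{(GC)}.$$

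**Definition 1.** A rule is *regularized* if there is a function $B:\mathcal P\to\mathbb R\cup\{-\infty\}$, not identically $-\infty$, such that $p(v)$ maximizes $\langle v,p\rangle+B(p)$ for every $v$. For standard $\Lambda$, a rule is *perturbed* if there is a random vector $Z\in\mathbb R^{\mathcal A}$ such that $p(v)$ is the law of a maximizer of $v+Z$ for every $v$. Let $D_{\rm reg}$ and $D_{\rm pert}$ be the infima of the numbers that such rules certify.

We do not assume that $B$ is concave or that $Z$ has independent coordinates. Ties may be broken arbitrarily.

**Guarantee of OE2D.** We use Theorem 1 of Qin and Zhang (2026), with their remark on inexact minimizers and their doubling schedule. Suppose that, with $\varepsilon=1/T$, every played distribution makes the DOEC objective of $\mathcal F_{x_t}$ at most $D/\gamma$. Then OE2D has regret $\widetilde O(\sqrt{DT\log|\mathcal F|})$ and makes $O(\log T)$ least-squares calls.

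## 3 Regularized Rules: A Barrier for Every Function Class

A *path* of duration $\tau$ starts at any $p_0\in\mathcal P$ and follows $\dot p_t=\lambda_t-p_t$, where $\lambda_t\in\Lambda$ is piecewise constant with finitely many pieces. It describes a design into which new benchmarks are mixed at unit rate. Its *gain* is $\int_0^\tau\mathsf{Cov}_\varepsilon(p_t,\lambda_t)\,dt$.

**Definition 2 (Extrapolation rate).** Let $J(\tau)$ be the supremum of the gain over paths of duration $\tau$, and let $\nu_\varepsilon=\lim_{\tau\to\infty}J(\tau)/\tau$.

**Theorem 1.** For every $\mathcal G$, $\Lambda$ and $\varepsilon$, this limit exists and the following hold.

(a) There is a bounded, upper semicontinuous, concave $B:\mathcal P\to\mathbb R$ whose directional derivatives satisfy
$$B'(p;\lambda-p)\ge\mathsf{Cov}_\varepsilon(p,\lambda)-\nu_\varepsilon\qquad\text{for all }p\in\mathcal P,\ \lambda\in\Lambda.$$
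Every rule regularized by $B$ certifies $\nu_\varepsilon$.

(b) No regularized rule certifies a smaller number. Hence $D_{\rm reg}=\nu_\varepsilon$.

(c) $\displaystyle\frac{\mathsf{SEC}_\varepsilon}{3\ln(1+1/\varepsilon)}\le\nu_\varepsilon\le\frac{\mathsf{SEC}_\varepsilon}{\ln2}$.

For linear rewards with $\Sigma_p=\mathbb E_p[\phi\phi^\top]$, the derivative of $\log\det\Sigma_p$ towards $\delta_a$ is $\phi(a)^\top\Sigma_p^{-1}\phi(a)-d$. This identity underlies the theorem of Kiefer and Wolfowitz (1960). Part (a) gives every class a counterpart, and part (b) identifies the number that replaces $d$.

OE2D can therefore always be run by maximizing $\gamma\langle\hat f(x,\cdot),p\rangle+B(p)$, with a concave $B$ that depends only on $(\mathcal F_x,\Lambda,\varepsilon)$. For standard benchmarks, a small eluder dimension $\mathrm{Edim}$ is both sufficient and necessary for a good barrier.

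**Corollary 1.** For standard $\Lambda$ and every $\alpha>0$,
$$\frac{\min\{\mathrm{Edim}(\mathcal G,\alpha),\lfloor\alpha^2/\varepsilon\rfloor\}}{9\ln(1+1/\varepsilon)}\le D_{\rm reg}\le O\big((1+\mathrm{Edim}(\mathcal G,\sqrt\varepsilon))\log^2(2/\varepsilon)\big).$$

**Proof Idea of Theorem 1.** Give each design the largest gain of a path that ends there, after charging $\nu_\varepsilon$ per unit of time. This potential has the required increments, but need not be concave. Its concave envelope keeps those increments, because the dynamics are affine and coverage is convex. Conversely, any regularized rule yields a bounded potential that pays for the gain of every path.

## 4 Perturbed Rules: A Characterization by Rectangle Covers

In this section $\Lambda$ is standard. Noise can favor a set $S$ of actions, but the scores then decide which member of $S$ is played. The information guaranteed about $h$ is that of the least informative member. This suggests the following linear program.

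**Definition 3 (Cover number).** Let $\rho_\varepsilon$ be the minimum of $\sum_Sw_S$ over weights $w_S\ge0$ on nonempty sets $S\subseteq\mathcal A$, subject to
$$\sum_{S\ni a}w_S\Big(\varepsilon+\min_{b\in S}h(b)^2\Big)\ge h(a)^2\qquad\text{for all }a\in\mathcal A,\ h\in\mathcal H.\tag{2}$$

When the matrix $(h(a)^2)_{h,a}$ is Boolean and the $\varepsilon$ is dropped, this is its fractional rectangle-cover number. We exclude the trivial case $\mathcal H=\{0\}$.

**Theorem 2.** For every class $\mathcal G$,
$$D_{\rm pert}\le\rho_\varepsilon\Big(1+\ln\Big(1+\frac1{\varepsilon\rho_\varepsilon}\Big)\Big)\qquad\text{and}\qquad\rho_\varepsilon\le600\max\{1,D_{\rm pert}\}^3.$$

The upper bound comes from an explicit rule: draw one set from an optimal cover, and give all its members the same heavy-tailed bonus. The second inequality shows that no noise law beats this rule by more than a polynomial, up to the logarithm.

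**Proposition 1.**

(a) If $(h(a)^2)_{h,a}$ has nonnegative rank $r$, then $\rho_\varepsilon\le1+r\ln(r/\varepsilon)$.

(b) Let $\mathcal G$ be the class of affine functions from $\{0,1\}^n$ to $[0,1]$. Then $\rho_\varepsilon\ge\big(4n^2\varepsilon+(2/3)^n\big)^{-1}$. Consequently, for $\varepsilon\le(2/3)^n/(4n^2)$,
$$D_{\rm reg}\le n+1,\qquad D_{\rm pert}=\Omega(1.5^{\,n/3}).$$

## 5 Regret Lower Bounds with a Least-Squares Oracle

Condition (1) concerns all score vectors, and it is only a sufficient condition for low regret. We now show that both gaps appear in the regret itself, with predictions fitted to the learner's own data.

Let $m=\lceil5000\ln T\rceil$. A *least-squares algorithm* plays arbitrarily in $\mathcal P$ for the first $\sqrt T$ rounds. In each later round, before seeing $x_t$, it picks a window of at least $m$ consecutive past rounds and a least-squares fit $\hat f_t\in\mathcal F$ on that window. This includes doubling epochs and refitting on all past data. We consider two ways of using the fit.

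- A *regularized* algorithm also picks $B_t$ before seeing $x_t$. It plays a maximizer of $\langle\hat f_t(x_t,\cdot),p\rangle+B_t(p)$ over $\mathcal P$.
- A *perturbed* algorithm draws up to $T$ noise vectors before seeing $x_t$. It plays any action that maximizes $\hat f_t(x_t,\cdot)+Z$ for one of these vectors $Z$. It may use $x_t$ to choose among the candidates.

All choices may depend on $\mathcal F$, the context distribution and the entire history.

**Theorem 3.** For every sufficiently large $T$, there are two instances with the following properties. Each consists of a class $\mathcal F$, a context distribution and two realizable reward models. In each, $\log|\mathcal F|=O(\log^2T)$ and all slices $\mathcal F_x$ are equal.

(a) In the first, $\Lambda$ is standard and the slice is linear in fixed features of dimension $O(\log^3T)$. Every perturbed algorithm has regret $\Omega(T^{2/3}/\log^{7/3}T)$ in one of the two models. OE2D with the log-determinant barrier has regret $\widetilde O(\sqrt T)$ in both.

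(b) In the second, the DOEC is at most $133/\gamma$ at every prediction in the slice. Every regularized algorithm has regret $\Omega(T^{2/3})$ in one of the two models. OE2D has regret $\widetilde O(\sqrt T)$ in both.

The exponent is tight. Mixing the greedy choice with an F-design is a regularized rule, and for standard $\Lambda$ and bounded predictions it is also a perturbed one. With mixing weight $\alpha$, it bounds the DOEC objective on these instances by $\alpha+\widetilde O(1/(\alpha\gamma))$. Theorem 1 of Qin and Zhang then gives regret $\widetilde O(T^{2/3})$.

**Remark (Scope).** Since the slices are equal, the theorem covers regularizers and noise laws tailored to $\mathcal F_{x_t}$ or to its features. It does not cover those that depend on the current context in finer ways, such as posterior sampling over all of $\mathcal F$. Part (b) uses a nonstandard $\Lambda$.

**Proof Idea of Theorem 3.** Each context has a *challenger* that looks $\delta$-suboptimal but is $\delta$-better in the second model. Playing it is the only cheap way to distinguish the models. No single regularizer or noise vector can favor the challengers of more than a tiny fraction of the contexts. The learner must therefore pay about $\delta^{-2}$ for costly exploration, or $\delta T$ for remaining ignorant.

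## 6 Conclusion

The $\varepsilon$-SEC measures what regularization can certify, and a rectangle-cover number measures what perturbation can certify. Neither mechanism can replace the exploitative F-design in general. Our general barrier is defined by a variational formula, and we do not claim that it can be evaluated efficiently. Finding tractable barriers for specific nonlinear classes remains open, as does closing the cubic gap in Theorem 2.

## References

- Abernethy, Lee, Sinha and Tewari (2014). Online linear optimization via smoothing. COLT.
- Agarwal, Qian, Rakhlin and Zhang (2024). The non-linear F-design and applications to interactive learning. ICML.
- Alvarez, Lasry and Lions (1997). Convex viscosity solutions and state constraints. J. Math. Pures Appl.
- de Wolf (2003). Nondeterministic quantum query and communication complexities. SIAM J. Comput.
- Fathi (2008). Weak KAM theorem in Lagrangian dynamics. Lecture notes.
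- Fiorini, Massar, Pokutta, Tiwary and de Wolf (2012). Linear vs. semidefinite extended formulations. STOC.
- Foster, Gentile, Mohri and Zimmert (2020). Adapting to misspecification in contextual bandits. NeurIPS.
- Foster and Rakhlin (2020). Beyond UCB. ICML.
- Hofbauer and Sandholm (2002). On the global convergence of stochastic fictitious play. Econometrica.
- Huang, Kakade, Lee and Lei (2021). A short note on the relationship of information gain and eluder dimension. Preprint.
- Kaibel and Weltge (2015). A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete Comput. Geom.; arXiv:1307.3543.
- Karchmer, Kushilevitz and Nisan (1995). Fractional covers and communication complexity. SIAM J. Discrete Math.
- Kiefer and Wolfowitz (1960). The equivalence of two extremum problems. Canad. J. Math.
- Lévy, Valeau, Akhavan and Rebeschini (2025). Self-concordant perturbations for linear bandits. arXiv:2510.24187.
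- Li, Kamath, Foster and Srebro (2022). Understanding the eluder dimension. NeurIPS.
- Qin and Zhang (2026). Taming the monster every context. arXiv:2602.09456.
- Rockafellar (1970). Convex Analysis. Princeton University Press.
- Simchi-Levi and Xu (2022). Bypassing the monster. Math. Oper. Res.
- Wei (2026). Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818.
- Xu and Zeevi (2020). Upper counterfactual confidence bounds. arXiv:2007.07876.

## Appendix A: Additional Related Work

**Experimental Design.** Agarwal et al. (2024) introduced F-design as a nonlinear version of G-optimal design. Theorem 1 supplies a counterpart of the D-optimal criterion. Huang et al. (2021) relate eluder dimension to information gain for kernel classes, where a determinant is available.

**Regularization and Perturbation.** Smoothing by noise is a form of regularization, and the log barrier has no exact representation by noise (Hofbauer and Sandholm, 2002; Abernethy et al., 2014). That leaves open whether some other noise performs equally well, which is the question settled by Proposition 1(b) and Theorem 3(a).

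**Techniques.** Our path potential is a continuous-time relative of the potential in the coordinate-descent analysis of Qin and Zhang. Subtracting the critical growth rate is standard in weak KAM theory (Fathi, 2008). Passing a differential inequality to an envelope is in the spirit of Alvarez et al. (1997). The telescoping step in Appendix D.4 is cyclic monotonicity (Rockafellar, 1970). Fractional covers were studied by Karchmer et al. (1995), and the matrix $(1-\langle a,b\rangle)^2$ comes from de Wolf (2003) and Fiorini et al. (2012).

## Appendix B: Proofs for Section 3

Write $\nu=\nu_\varepsilon$ and $\mathsf{Cov}=\mathsf{Cov}_\varepsilon$.

### B.1 The Growth Rate

Splitting a path gives $J(\tau+\tau')\le J(\tau)+J(\tau')$. Since also $0\le J(\tau)\le\tau/\varepsilon$, Fekete's lemma shows that $\nu$ exists and that $\nu\tau\le J(\tau)$.

Two paths with the same control $(\lambda_t)$ are within $2e^{-t}$ in $\|\cdot\|_1$ at time $t$. Their gains therefore differ by at most $2/\varepsilon^2$. Repeating one control $k$ times gives $J(k\tau)\ge k(J(\tau)-2/\varepsilon^2)$. Letting $k\to\infty$, we obtain
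$$\nu\tau\le J(\tau)\le\nu\tau+2/\varepsilon^2.\tag{3}$$

### B.2 Proof of Theorem 1(a)

Let $\Phi(p)$ be the supremum of $\text{gain}-\nu\cdot\text{duration}$ over all paths that end at $p$. The empty path and (3) give $0\le\Phi\le2/\varepsilon^2$.

Put $M_{\lambda,t}p=e^{-t}p+(1-e^{-t})\lambda$. Extending a path by the constant control $\lambda$ shows that $W=\Phi$ satisfies
$$W(M_{\lambda,t}p)\ge W(p)+\int_0^t\big(\mathsf{Cov}(M_{\lambda,s}p,\lambda)-\nu\big)\,ds\qquad\text{for all }p,\lambda,t.\tag{4}$$

Let $B_0(p)$ be the supremum of $\sum_i\alpha_i\Phi(p_i)$ over finite convex combinations $p=\sum_i\alpha_ip_i$ with $p_i\in\mathcal P$. This function is concave. The map $M_{\lambda,s}$ is affine and coverage is convex, so every such combination satisfies
$$B_0(M_{\lambda,t}p)\ge\sum_i\alpha_i\Phi(M_{\lambda,t}p_i)\ge\sum_i\alpha_i\Phi(p_i)+\int_0^t\big(\mathsf{Cov}(M_{\lambda,s}p,\lambda)-\nu\big)\,ds.$$
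Hence $B_0$ satisfies (4).

Let $B$ be the upper semicontinuous hull of $B_0$, which is bounded and concave. Choose $q_j\to p$ with $B_0(q_j)\to B(p)$, apply (4) to $B_0$ at $q_j$, and take upper limits. This shows that $B$ satisfies (4). Dividing by $t$ and letting $t\downarrow0$ proves the derivative bound.

Finally, $\langle v,p\rangle+B(p)$ attains its maximum on the compact set $\mathcal P$. At any maximizer $p$,
$$0\ge\langle v,\lambda-p\rangle+B'(p;\lambda-p)\ge\langle v,\lambda-p\rangle+\mathsf{Cov}(p,\lambda)-\nu.\qquad\square$$

### B.3 Proof of Theorem 1(b)

Suppose that a rule regularized by some $B$ certifies $D$. The function $\Psi(v)=\max_p\{\langle v,p\rangle+B(p)\}$ is finite and convex, and $p(v)\in\partial\Psi(v)$. In particular, $\nabla\Psi(v)=p(v)$ wherever $\Psi$ is differentiable.

For a finite convex function, $\partial\Psi(v)$ is the closed convex hull of the limits of gradients at points tending to $v$ (Rockafellar, 1970, Theorem 25.6). By continuity and convexity of coverage, every $q\in\partial\Psi(v)$ therefore lies in $\mathcal P$ and satisfies
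$$\langle v,\lambda-q\rangle+\mathsf{Cov}(q,\lambda)\le D\qquad\text{for all }\lambda\in\Lambda.\tag{5}$$

For $\eta>0$, define
$$W_\eta(p)=\min_v\Big\{\Psi(v)-\langle v,p\rangle+\frac\eta2\|v\|_2^2\Big\}.$$
This is minus the conjugate of a strongly convex function. It is therefore continuously differentiable, with $\nabla W_\eta(p)=-v$ for the minimizer $v$. Optimality gives $q:=p-\eta v\in\partial\Psi(v)$.

Let $p\in\mathcal P$. Dropping the coverage term in (5) and averaging over $\lambda$ gives $\eta\|v\|_2^2=\langle v,p-q\rangle\le D$. Thus $\|p-q\|_1\le\sqrt{|\mathcal A|\eta D}$. Using (5) again,
$$\langle\nabla W_\eta(p),\lambda-p\rangle=-\langle v,\lambda-q\rangle+\eta\|v\|_2^2\ge\mathsf{Cov}(p,\lambda)-D-\varepsilon^{-2}\sqrt{|\mathcal A|\eta D}.$$
Integrating along a path yields
$$J(\tau)\le\big(D+\varepsilon^{-2}\sqrt{|\mathcal A|\eta D}\big)\tau+\max_{\mathcal P}W_\eta-\min_{\mathcal P}W_\eta.$$
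Divide by $\tau$, let $\tau\to\infty$, and then let $\eta\to0$. This gives $\nu\le D$. $\square$

### B.4 Proof of Theorem 1(c) and Corollary 1

For $c>0$, reparametrize a path by $u=c(e^t-1)$, and write its control as $\lambda(u)$. Then $ce^tp_t=cp_0+\int_0^u\lambda$. By homogeneity of coverage,
$$\text{gain}=\int_0^{c(e^\tau-1)}\mathsf{Cov}_{\varepsilon(c+u)}\Big(cp_0+\int_0^u\lambda,\ \lambda(u)\Big)\,du.\tag{6}$$

*Upper bound.* Take $c=1$ and $\tau=\ln2$. By monotonicity, (6) is at most $\int_0^1\mathsf{Cov}_\varepsilon(\int_0^u\lambda,\lambda(u))\,du$. This integral is the limit of the sums defining $\mathsf{SEC}_\varepsilon$ for $\lambda_i=\lambda(i/N)$. By (3), $\nu\ln2\le J(\ln2)\le\mathsf{SEC}_\varepsilon$.

*Lower bound.* Given $\lambda_1,\dots,\lambda_N$, take $c=\varepsilon$ and $\tau=\ln(1+1/\varepsilon)$. Set $\lambda(u)=\lambda_i$ on $((i-1)/N,i/N]$. On this interval, the denominator in (6) associated with $h$ is at most
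$$\varepsilon(1+\varepsilon)+\varepsilon+\langle\lambda_{1:i}/N,h^2\rangle\le3\big(\varepsilon+\langle\lambda_{1:i}/N,h^2\rangle\big).$$
From every starting point, the gain is thus at least one third of the SEC sum of this sequence. Repeating the control gives $\nu\tau\ge\mathsf{SEC}_\varepsilon/3$.

*Corollary 1.* The upper bound combines part (c) with the bound $\mathsf{SEC}_\varepsilon=O((1+\mathrm{Edim}(\mathcal G,\sqrt\varepsilon))\log^2(2/\varepsilon))$ of Qin and Zhang. For the lower bound, take an eluder sequence $a_1,\dots,a_N$ at scale $\alpha$, truncated so that $N\varepsilon\le\alpha^2$. Each $a_i$ has a witness $h_i\in\mathcal H$ for which $h_i(a_i)^2$ exceeds both $\alpha^2$ and $\sum_{j<i}h_i(a_j)^2$. Therefore
$$\mathsf{SEC}_\varepsilon\ge\sum_{i=1}^N\frac{h_i(a_i)^2}{N\varepsilon+\sum_{j\le i}h_i(a_j)^2}\ge\frac N3.\qquad\square$$

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 2

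**From a cover to noise.** Let $w$ be an optimal cover, with total weight $\rho$. Draw $S$ with probability $w_S/\rho$. Independently draw $Y\in[0,1/\varepsilon]$ with $\Pr(Y>t)=\rho/(\rho+t)$ for $0\le t<1/\varepsilon$. Set $Z=Y\mathbf 1_S$.

The chosen action has gap at most $Y$, so
$$\mathrm{gap}_v(p(v))\le\mathbb EY=\rho\ln\big(1+1/(\varepsilon\rho)\big).$$
Fix $a$ and let $t=\mathrm{gap}_v(\delta_a)$. If $a\in S$ and $Y>t$, every maximizer of $v+Z$ lies in $S$. For $t<1/\varepsilon$, (2) therefore gives
$$\varepsilon+\langle p(v),h^2\rangle\ge\frac{\rho}{\rho+t}\sum_{S\ni a}\frac{w_S}\rho\Big(\varepsilon+\min_Sh^2\Big)\ge\frac{h(a)^2}{\rho+t}.$$
So $\mathsf{Cov}_\varepsilon(p(v),\delta_a)\le\rho+t$. For $t\ge1/\varepsilon$ this bound is automatic. The left side of (1) is thus at most $(\mathbb EY-t)+(\rho+t)$, as claimed.

**From noise to a cover.** Suppose that $Z$ certifies $D\ge1$. Define the random bands
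$$S_j=\{b:jD\le\max Z-Z(b)<(j+1)D\},\qquad0\le j\le\lfloor8D\rfloor.$$
There are at most $9D$ of them. Give each nonempty $S$ the weight $64D^2\,\mathbb E\,\#\{j:S_j=S\}$, and give $\mathcal A$ an extra weight $8D$. The total is at most $576D^3+8D\le600D^3$.

To verify (2), fix $a$ and $h$. Let $\theta=h(a)^2/(8D)$ and $U=\{b:h(b)^2<\theta\}$, so that $a\notin U$. If $\theta\le\varepsilon$ or $U=\emptyset$, the extra weight on $\mathcal A$ suffices. Assume neither holds.

Take $v$ equal to $0$ on $U$, to $-D$ at $a$, and to $-R$ elsewhere, where $R>0$. By (LR), $p(v)$ has mass at most $D/R$ outside $U\cup\{a\}$. By (GC), $\mathsf{Cov}_\varepsilon(p(v),\delta_a)\le2D$. Hence
$$4\theta\le\varepsilon+\langle p(v),h^2\rangle\le2\theta+8D\theta\,p(v)(a)+D/R.$$
Action $a$ can be chosen only if $Z(a)\ge\max_UZ+D$. Letting $R\to\infty$ gives
$$\Pr\big(Z(a)\ge\max_UZ+D\big)\ge\frac1{4D}.$$
Applying (LR) to $v=8D^2\mathbf 1_{\{a\}}$ gives
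$$\Pr\big(Z(a)<\max Z-8D^2\big)\le\frac1{8D}.$$
So with probability at least $1/(8D)$, the action $a$ lies in one of the bands and that band misses $U$. On such a band $\min h^2\ge\theta$. The left side of (2) is therefore at least $64D^2\theta/(8D)=h(a)^2$. $\square$

### C.2 Proof of Proposition 1

(a) Write $h(a)^2=\sum_{j\le r}\alpha_j(h)y_j(a)$ with nonnegative factors. Normalize $\max_ay_j(a)=1$, so that $\alpha_j(h)\le1$. For each $j$ and $s\in[\varepsilon/r,1]$, give the set $\{y_j\ge s\}$ weight $ds/s$. On this set $h^2\ge\alpha_j(h)s$. Also give $\mathcal A$ weight $1$. The total weight is $1+r\ln(r/\varepsilon)$, and the left side of (2) is at least
$$\varepsilon+\sum_j\alpha_j(h)\big(y_j(a)-\varepsilon/r\big)\ge h(a)^2.$$

(b) Call $a,b\in\{0,1\}^n$ *disjoint* if $\langle a,b\rangle=0$. There are $3^n$ disjoint pairs. Let $U_b=\{y\in\{0,1\}^n:\langle y,b\rangle=1\}$. We use the following published bound.

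**Lemma 1** (Kaibel and Weltge, 2015, proof of Theorem 1). Let $\mathcal R$ be a set of disjoint pairs such that $\langle a,b'\rangle\ne1$ whenever $(a,b),(a',b')\in\mathcal R$. Then $|\mathcal R|\le2^n$.

In particular, for each $S\subseteq\{0,1\}^n$,
$$\#\{(a,b)\text{ disjoint}:a\in S,\ S\cap U_b=\emptyset\}\le2^n.\tag{7}$$

The function $h_b(y)=(1-\langle y,b\rangle)/(2n)$ lies in $\mathcal H$. For a disjoint pair, $h_b(a)^2=1/(4n^2)$. For $S\ni a$, it follows that $\min_Sh_b^2\le\mathbf 1[S\cap U_b=\emptyset]/(4n^2)$. Summing (2) over all disjoint pairs and using (7) gives
$$3^n\le\rho_\varepsilon\,(4n^2\varepsilon\,3^n+2^n).$$
The consequences follow from Theorem 2 and the log-determinant barrier. $\square$

## Appendix D: Proofs for Section 5

Throughout, $T$ exceeds a sufficiently large absolute constant.

### D.1 A Common Construction

Both instances start from functions $g_{k,i}:\mathcal A\to[1/4,3/4]$, indexed by $k\in\mathbb Z_L$ and $i\in\{0,1\}$, with $L\le T^{10}$. Contexts $x=(k,z)$ are uniform on $\mathbb Z_L\times[m]$. Let $\Gamma=\{j/(4T):j\in\mathbb Z,\ |j|\le T\}$, and let $\mathcal F=\mathcal F'\cup\mathcal F''$, where
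$$\begin{aligned}\mathcal F'&=\{(k,z,a)\mapsto g_{k+j,i}(a)+c\ :\ j\in\mathbb Z_L,\ i\in\{0,1\},\ c\in\Gamma\},\\
\mathcal F''&=\{(k,z,a)\mapsto g_{k,0}(a)+\sigma_z\ :\ \sigma\in\Gamma^m\}.\end{aligned}$$
Every slice equals $\{g_{k,i}+c:k\in\mathbb Z_L,\ i\in\{0,1\},\ c\in\Gamma\}$. Moreover, $|\mathcal F'|\le T^{12}$ and $\log|\mathcal F|=O(\log^2T)$.

Model $i$ has mean reward $f_i(k,z,\cdot)=g_{k,i}$. In both models the reward is $f_0(x,a)+\xi$ with $\xi=\pm1/4$. The positive sign has probability $1/2$ in model 0, and $1/2+2(f_1-f_0)(x,a)$ in model 1. Write $\mathbb P_i$ for the law of the interaction in model $i$.

The offsets in $\mathcal F''$ do not change any maximizer. Their purpose is to attract the least-squares fit.

**Lemma 2.** With $\mathbb P_0$-probability at least $1-2/T$, every least-squares fit on every window of at least $m$ rounds lies in $\mathcal F''$.

*Proof.* Fix a window $I$ of length $\ell\ge m$. The improvement of $f$ over $f_0$ in squared loss is
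$$Q(f)=\sum_{t\in I}(2\xi_td_t-d_t^2),\qquad d_t=(f-f_0)(x_t,a_t).$$
Given the past and $(x_t,a_t)$, the mean of $e^{2\xi_td_t-d_t^2}$ is $\cosh(d_t/2)e^{-d_t^2}\le1$. So $\mathbb P_0(Q(f)\ge15\ln T)\le T^{-15}$. By a union bound, with probability at least $1-1/T$ we have $Q(f)<15\ln T$ for all $f\in\mathcal F'$ and all windows.

Under $\mathbb P_0$ the pairs $(z_t,\xi_t)$ are iid. Let $X_z=\sum_{t\in I}\xi_t\mathbf 1[z_t=z]$ and $X=\sum_z|X_z|$. Then $\mathbb EX_z^2=\ell/(16m)$, and $\mathbb EX_z^4\le4(\mathbb EX_z^2)^2$ because $\ell\ge m$. Hölder's inequality gives
$$\mathbb E|X_z|\ge\frac{(\mathbb EX_z^2)^{3/2}}{(\mathbb EX_z^4)^{1/2}}\ge\frac18\sqrt{\ell/m}.$$
Changing one pair changes $X$ by at most $1/2$. McDiarmid's inequality thus gives $\mathbb P_0(X<\sqrt{\ell m}/16)\le e^{-m/32}\le T^{-3}$. With probability at least $1-1/T$, no window has such a small $X$.

Let $c\in\Gamma$ be nearest to $X/\ell\in[0,1/4]$. Set $\sigma_z=c$ if $X_z\ge0$, and $\sigma_z=-c$ otherwise. The corresponding $f\in\mathcal F''$ has
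$$Q(f)=2cX-c^2\ell=X^2/\ell-\ell(c-X/\ell)^2\ge m/256-1>15\ln T.$$
It therefore beats every member of $\mathcal F'$. $\square$

### D.2 A Two-Model Lower Bound

In both instances the benchmarks have disjoint supports. A play from $\mathcal P$ therefore draws a benchmark and then an action from it. For each $k$, we divide the benchmarks into *safe* ones, one *challenger*, and *costly* ones.

**Lemma 3.** Let $K$ and $1/\Delta$ lie between $1$ and $\mathrm{polylog}(T)$, and let $\delta=\frac14\big(\Delta/(K^2T)\big)^{1/3}$. Suppose that:

1. $|g_{k,1}-g_{k,0}|\le K\delta$ everywhere, and the two functions agree on the supports of the safe benchmarks;
2. costly benchmarks have gap at least $\Delta$ under $g_{k,0}$, and safe ones have gap at least $\delta$ under $g_{k,1}$;
3. whenever $\hat f_t\in\mathcal F''$, the challenger is drawn with probability at most $1/T$, conditionally on everything fixed before $x_t$.

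Then the regret is at least $\delta T/4$ in one of the two models.

*Proof.* Suppose the regret in model 0 is below $\delta T/4$. Let $V$ count the rounds in which the drawn benchmark is not safe. By condition 2, the expected number of costly rounds is at most $\delta T/(4\Delta)$. By condition 3 and Lemma 2, the expected number of challenger rounds is at most $\sqrt T+3$. Hence $\mathbb E_0V\le\delta T/(2\Delta)$.

Safe rounds have the same reward law in both models. Any other round contributes at most $-\frac12\ln(1-16K^2\delta^2)\le16K^2\delta^2$ to the divergence. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le8K^2\delta^3T/\Delta=1/8.$$
By Pinsker's inequality, the total variation distance is at most $1/4$. Markov's inequality gives $\mathbb P_0(V>T/2)\le\delta/\Delta\le1/4$. Therefore $\mathbb P_1(V\le T/2)\ge1/2$, and the regret in model 1 is at least $\delta T/4$. $\square$

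### D.3 Proof of Theorem 3(a)

Let $n=\lceil9\ln T\rceil$ and $\mathcal A=\{0,1\}^n$. Identify $\mathbb Z_L$ with the disjoint pairs $(a,b)$ having $b\ne0$, so that $L=3^n-2^n\le T^{10}$. Set $K=2n^2$ and $\Delta=1/(16n^3)$, take $\delta$ from Lemma 3, and define
$$g_{(a,b),i}(y)=\frac12+(1-\langle y,b\rangle)^2\Big((2i-1)\delta-\Delta\|y-a\|_1\Big).$$
These values lie within $n^2\delta+1/16\le1/4$ of $1/2$. On the cube, $\|y-a\|_1$ is affine in $y$. The slice is therefore linear in the $O(n^3)$ monomials of degree at most three. The upper bound follows from the guarantee of OE2D.

The safe actions are those in the nonempty set $U_b$, with value $1/2$ in both models. The challenger is $a$, with value $1/2+(2i-1)\delta$. All other actions are costly, with value at most $1/2-\Delta$ in model 0. Conditions 1 and 2 hold.

For condition 3, fix a noise vector $Z$. If $a$ maximizes $g_{(a,b),0}+Z$, then
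$$Z(a)\ge\max Z-1\qquad\text{and}\qquad Z(a)\ge\max_{U_b}Z+\delta.$$
So $a$ lies in one of the bands $\{y:j\delta\le\max Z-Z(y)<(j+1)\delta\}$ with $0\le j\le1/\delta$, and that band misses $U_b$. By (7), this happens for at most $(1+1/\delta)2^n$ pairs.

The context is independent of the at most $T$ noise vectors. The challenger is therefore a candidate with probability at most
$$\frac{T(1+1/\delta)2^n}{3^n-2^n}\le2T(1+1/\delta)\,T^{-9\ln1.5}\le\frac1T.$$
Lemma 3 gives regret at least $\delta T/4=\Omega(T^{2/3}/n^{7/3})$. $\square$

### D.4 Proof of Theorem 3(b)

Let $L=T^2$ and identify $\mathbb Z_L$ with $[L]$. An action is a pair $(u,s)$, with *level* $u\in[L+2]$ and $s\in\{0,1\}^L$. The benchmark $\lambda_u$ is uniform over the actions of level $u$. Set $K=2$ and $\Delta=1/4$, take $\delta$ from Lemma 3, and define
$$w_k(u)=\begin{cases}0,&u\le k,\\-\delta,&u=k+1,\\-1/4,&u\ge k+2,\end{cases}\qquad
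g_{k,i}(u,s)=\frac12+\frac{s_k}8+w_k(u)+2i\delta\,\mathbf 1[u>k].$$
Levels $u\le k$ are safe, level $k+1$ is the challenger, and the others are costly. Conditions 1 and 2 hold.

**Regularized algorithms miss the challenger.** View $p\in\mathcal P$ as a distribution on levels. When $\hat f_t\in\mathcal F''$, the algorithm maximizes $\langle w_k,p\rangle+B_t(p)$ on context $(k,z)$, because the other terms are constant on $\mathcal P$.

Let $\Psi(w)=\sup_p\{\langle w,p\rangle+B_t(p)\}$, and define $w_{L+1}$ by the same formula as $w_k$. Since $w_{k+1}-w_k\ge\delta\mathbf 1_{\{k+1\}}$, every maximizer $p_k$ for $w_k$ satisfies
$$\delta\,p_k(k+1)\le\Psi(w_{k+1})-\Psi(w_k).$$
The right sides sum to $\Psi(w_{L+1})-\Psi(w_1)\le1/4$. For uniform $k$, the challenger is thus drawn with probability at most $1/(4\delta L)\le1/T$. Lemma 3 gives regret $\Omega(T^{2/3})$.

**The DOEC is small.** Fix $\gamma>0$ and a prediction $\hat g=g_{k,i}+c$. Its gap $\mathrm{gap}(u)=\mathrm{gap}_{\hat g}(\lambda_u)$ is constant on each of the intervals $[1,k]$, $\{k+1\}$ and $[k+2,L+2]$. Let $p$ put mass $1/(5+\gamma\,\mathrm{gap}(e))$ on each of their at most five endpoints $e$, and the remaining mass on a greedy level. Then $\mathrm{gap}_{\hat g}(p)\le5/\gamma$.

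Consider a difference $h=(g_{j,i_1}+c_1)-(g_{j',i_2}+c_2)$ and a level $u$.

- If $j\ne j'$, then $h$ has variance $1/128$ within every level. So $\langle p,h^2\rangle\ge1/128$, and the coverage ratio is at most $128$.
- If $j=j'$, then $h$ is a monotone function of the level alone. So $|h(u)|\le|h(e)|$ for an endpoint $e$ of the interval containing $u$. The ratio is at most $1/p(e)\le5+\gamma\,\mathrm{gap}(u)$.

Thus $\mathsf{Cov}_\varepsilon(p,\lambda_u)\le128+\gamma\,\mathrm{gap}(u)$ for every $u$. The DOEC objective is at most
$$\frac5\gamma-\mathrm{gap}(u)+\frac{128+\gamma\,\mathrm{gap}(u)}\gamma=\frac{133}\gamma.$$
The guarantee of OE2D now gives regret $\widetilde O(\sqrt T)$. $\square$
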